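# Adaptive Control of Stochastic Systems with Unobserved Disturbances of Unknown Distribution: Discounted Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted control of the system $x_{t+1}=F(x_t,a_t,\xi_t)$ on Borel spaces, with possibly unbounded costs, when the i.i.d. disturbances have an unknown distribution and are *not observed*. We make two assumptions. A known weight function dominating the cost satisfies a moment bound of some order $p>1$, uniformly over time and policies. The optimal state-action cost function lies in a known set that is separable in the weighted supremum norm. We construct a randomized policy that sees only states and incurred costs and is asymptotically discount optimal, in the mean and, relative to the weight, almost surely. Neither identifiability nor ergodicity is needed. If the disturbances are observed and the dynamics and cost are known, the value function can also be estimated consistently in the weighted norm. We prove that separability is necessary in a class of test systems, and that neither $p>1$ nor randomization can be dropped.

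*AMS subject classifications:* 93E20, 90C40, 93E35.

**Key Words:** Unobserved disturbances; adaptive policy; asymptotic discount optimality; unbounded costs; separability.

## 1 Introduction

Consider a controlled process

$$x_{t+1}=F(x_t,a_t,\xi_t),\qquad t=0,1,\ldots, \tag{1}$$

whose states $x_t$, actions $a_t$ and disturbances $\xi_t$ lie in Borel spaces. The disturbances are independent and identically distributed (i.i.d.) with an unknown law $\theta$, and performance is measured by an $\alpha$-discounted cost. Early decisions are necessarily uninformed, so one asks, following Schäl [18], that the cost from time $t$ onward become optimal as $t\to\infty$.

Hilgert and Minjárez-Sosa [9, Theorem 3.8] obtain such policies from the empirical distribution of the disturbances. They require that every disturbance be observed, that a Lyapunov inequality hold for almost every realization of the disturbance, and that a family of functions built from the value function be equicontinuous. The first requirement already fails in an inventory system with lost sales, where a stock-out hides the demand. Without it, $\theta$ need not be identifiable, and what can be learned depends on the actions taken.

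Our main result, Theorem 3.7, removes the observability requirement. It also replaces the Lyapunov inequality by a moment bound under the true law. In place of equicontinuity, it assumes that the optimal state-action cost $Q^*$ can be approximated, in a weighted norm, by members of a known countable list. Under these two assumptions one policy is asymptotically optimal in Schäl's sense and also in an almost sure sense. It uses $F$ and the cost function only through the list and the observed trajectory. When the disturbances are observed and these two functions are known, the same assumptions yield counterparts of all three conclusions of [9].

For models satisfying the moment bound, a suitable list exists in each of the following cases (§5.1):

- the value function, composed with $F$ and divided by the weight of the current state, is equicontinuous in the disturbance;
- $\theta$ is absolutely continuous with respect to a known $\sigma$-finite measure, with $F$ and the cost known but only Borel measurable;
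- $Q^*$ is continuous and the weight has relatively compact sublevel sets. Here $F$ and the cost may be unknown too, and the weight is enlarged by a logarithmic factor.

The first case is the equicontinuity assumption of [9] with a different normalization. Some change is needed, because that assumption, as printed, does not imply the conclusions of [9] (Example 5.4). Theorem 3.8 shows that the existence of a list is necessary in a class of test systems. Our policies are more complicated than those of [9], and we claim no convergence rate or computational efficiency.

Observed disturbances are also the starting point of the density method of [8] and of the extension to games in [17]. The robustness and sampling results in [6, 12, 22] likewise rest on data supplied to the controller. Unobserved disturbances with finitely many values are treated in [21], for episodic problems. On Borel spaces, Thompson sampling is asymptotically discount optimal for finite parameter sets under informativeness conditions [1], and quantized Q-learning gives near-optimal policies under an ergodicity condition [11].

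The closest results without such conditions come from general reinforcement learning, with finite action and observation sets and bounded rewards. For a countable class of fully specified environments, Leike et al. [15] prove asymptotic optimality in the mean, and Cohen, Catt and Hutter [7] prove it almost surely. Sunehag and Hutter [19] treat classes that are compact in total variation, under further hypotheses; see also [20]. With geometric discounting, the countable classes of [7, 15] fall under Theorem 3.7 if histories are taken as states. Our theorem allows uncountable, noncompact classes, Borel spaces and unbounded costs, and it asks only that $Q^*$ be approximable, not the transition law. We know of no earlier result of this generality.

The construction combines several known ideas. Estimation through pairwise tests goes back to Le Cam and Birgé [3]. Testing an optimistic hypothesis by following its policy appears in [10, 14]. Exploratory runs that may be abandoned at every step are used in [7]. The accuracy level is selected by Lepski's rule [16]. The proof of necessity uses a mistake tree, as in online learning [5].

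Section 2 describes the model and the optimality criteria. Section 3 gives the policies and the two theorems, which are proved in Section 4. Section 5 contains sufficient conditions, an inventory example and counterexamples.

**Remark 1.1** *"Measurable" means universally measurable, as in [2]. We write $\mathbb N=\{1,2,\ldots\}$. Statement numbers in [9], and our comments on it, refer to the version of March 2002.*

## 2 Markov control models

Let $X$, $A$ and $S$ be the Borel spaces of states, actions and disturbances. The set $\mathbb K=\{(x,a):a\in A(x)\}$ of admissible pairs is Borel, and each $A(x)$ is nonempty. The functions $F:\mathbb K\times S\to X$ and $c:\mathbb K\to[0,\infty)$ are Borel. The discount factor $\alpha\in(0,1)$ is known.

The controller may randomize by means of i.i.d. uniform variables $u_0,u_1,\ldots$, independent of $\{\xi_t\}$. A *policy* gives $a_t\in A(x_t)$ as a measurable function of $x_0$, $\xi_0,\ldots,\xi_{t-1}$ and $u_0,\ldots,u_t$. It is *state-based* if $a_t$ is computed only from $x_0,\ldots,x_t$, the costs incurred before time $t$, and $u_0,\ldots,u_t$. It is *deterministic* if it ignores the $u_t$. A *stationary* policy is a measurable function $f$ with $f(x)\in A(x)$. Let $\mathcal F_t$ be the completed $\sigma$-algebra generated by $(\xi_s,u_s)$, $s<t$. For a fixed initial state, $x_t$ is $\mathcal F_t$-measurable.

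Define

$$V(\pi,x):=E_x^\pi\sum_{t=0}^\infty\alpha^tc(x_t,a_t),\qquad V^*(x):=\inf_\pi V(\pi,x),$$

$$Q^*(x,a):=c(x,a)+\alpha\int_S V^*(F(x,a,s))\,\theta(ds).$$

We use two standard facts from [2, Chapters 7 and 9]. First, $V^*$ and $Q^*$ are lower semianalytic, and $V^*(x)=\inf_{a\in A(x)}Q^*(x,a)$. Second, if $q\ge0$ is a real-valued lower semianalytic function on $\mathbb K$ and $\delta>0$, then some stationary $f$ satisfies $q(x,f(x))\le\inf_a q(x,a)+\delta$ for all $x$ [2, Proposition 7.50].

The value function will always be finite below. Put

$$\Phi(x,a):=Q^*(x,a)-V^*(x)\ge0,\qquad \Delta_t:=E_x^\pi\Big[\sum_{l=0}^\infty\alpha^lc(x_{t+l},a_{t+l})\,\Big|\,\mathcal F_t\Big]-V^*(x_t).$$

Given a Borel weight $W:X\to[1,\infty)$, let $\|v\|_W$ be the supremum of $|v|/W(x)$, for a function $v$ on $X$ or on $\mathbb K$.

**Definition 2.1** *a) [18] A policy is asymptotically discount optimal if $E_x^\pi\Delta_t\to0$ for every $x\in X$.*

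*b) It is strongly asymptotically discount optimal, relative to $W$, if $\Delta_t/W(x_t)\to0$ a.s. for every initial state.*

For $W\equiv1$, part (b) corresponds to the strong optimality of [7, 13].

## 3 Main result

**Assumption 3.1** *The weight $W$ is known. There are constants $p>1$ and $M\ge1$, which need not be known, such that $c(x,a)\le MW(x)$ on $\mathbb K$ and*

$$E_x^\pi W^p(x_t)\le MW^p(x)\qquad\text{for all }x,\ \pi,\ t. \tag{2}$$

**Remark 3.2** *Inequality (2) follows by iteration from the drift condition*

$$\int_S W^p(F(x,a,s))\,\theta(ds)\le\beta_0W^p(x)+b_0,\qquad 0\le\beta_0<1. \tag{3}$$

*Assumption 3.2(c) of [9], with $t=1$, requires $W^p(F(x,a,\xi_0))\le\beta_0W^p(x)+b_0$ almost surely, which implies (3). Thus Assumption 3.2 of [9] implies Assumption 3.1, after rescaling $W$.*

Throughout, $B:=M^2/(1-\alpha)$.

**Proposition 3.3** *Under Assumption 3.1, $0\le V^*\le Q^*\le BW$. For every policy, $V(\pi,\cdot)\le BW$, $E[W^p(x_{t+l})\mid\mathcal F_t]\le MW^p(x_t)$, and*

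$$\Delta_t=\sum_{l=0}^\infty\alpha^lE[\Phi(x_{t+l},a_{t+l})\mid\mathcal F_t]\le BW(x_t). \tag{4}$$

**Proof:** Jensen's inequality gives $E_x^\pi W(x_t)\le MW(x)$, and hence $V(\pi,\cdot)\le BW$. A policy whose first action is $a$ costs at least $Q^*(x,a)$, so $Q^*\le BW$. Once the variables generating $\mathcal F_t$ are fixed, what remains of a policy is a policy started at $x_t$. This gives the conditional bounds. Finally, for $s\ge t$,

$$E[\Phi(x_s,a_s)\mid\mathcal F_t]=E[c(x_s,a_s)+\alpha V^*(x_{s+1})-V^*(x_s)\mid\mathcal F_t].$$

The discounted sum telescopes, and $\alpha^lE[V^*(x_{t+l})\mid\mathcal F_t]\to0$. $\diamond$

**Assumption 3.4** *A sequence $q_1,q_2,\ldots$ of nonnegative lower semianalytic functions on $\mathbb K$, of finite $W$-norm, is known and satisfies*

$$\liminf_{i\to\infty}\|q_i-Q^*\|_W=0.$$

**Remark 3.5** *We call $\{q_i\}$ a dictionary. A family of models satisfying Assumption 3.1 has a common dictionary if and only if its functions $Q^*$ form a separable set for $\|\cdot\|_W$. Indeed, one lists a countable dense subset, repeating each element infinitely often. Countably many dictionaries can be merged into one.*

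Fix stationary policies $f_i$ with $q_i(x,f_i(x))\le\inf_aq_i(x,a)+1/i$. Put $\varepsilon_m:=2^{-m}$, and define for each $x$ the seminorm

$$|v|_x:=\sup_{l\in\mathbb N}\frac{|v(x,f_l(x))|}{W(x)}\le\|v\|_W .$$

**Duels.** A *duel of level $m$* is a triple $j=(m,i,k)$ in $\mathbb N^3$ with $i,k\ge m$ and $i\ne k$. Its horizon, sample size and disagreement set are

$$h_j:=i+k,\qquad N_j:=h_j^5,\qquad \Gamma_j:=\{(x,a)\in\mathbb K:\ q_k(x,a)-q_i(x,a)>\varepsilon_mW(x)\}.$$

On $\Gamma_j$, the function $q_i$ promises a cost that $q_k$ declares unattainable. A *trial* from $(x,a)\in\Gamma_j$ tests the promise. It starts at $x$, applies $a$, and then follows $f_i$ for $h_j-1$ steps. If $G$ is the discounted cost of these $h_j$ steps, the *score* of the trial is

$$Z:=\min\{G/W(x),\,h_j\}-q_i(x,a)/W(x). \tag{5}$$

The duel is *decided* once it has $N_j$ scores. If their average exceeds $\varepsilon_m/2$, then $i$ is *eliminated at level $m$*. Otherwise $k$ is. A duel continues even if one of its indices has been eliminated by another duel.

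**Selection.** Let $i_m(t)$ be the least $i\ge m$ that has not been eliminated at level $m$ when $a_t$ is chosen. In both constructions below only finitely many duels are decided by any given time, so $i_m(t)$ exists. Given a seminorm $|\cdot|$, let $m_t$ be the largest $m\in\{1,\ldots,t+1\}$ such that

$$|q_{i_m(t)}-q_{i_l(t)}|\le4\varepsilon_l\qquad\text{for all }l\le m. \tag{6}$$

We call $i_{m_t}(t)$ the index *selected by* $|\cdot|$ at time $t$.

**Definition 3.6** *a) The state-based policy $\hat\pi$.* Fix positive numbers $w_j$, indexed by the duels, with sum one. From $u_t$ generate a duel $J_t$ with $P(J_t=j)=w_j$. Let $D_j$ be the set of $x$ such that $(x,f_l(x))\in\Gamma_j$ for some $l$. For $x\in D_j$, let $\kappa_j(x):=f_l(x)$ for the least such $l$. At time $t$ proceed as follows.

1. Every undecided duel $j$ that has no window in progress, and for which $x_t\in D_j$, opens a *window* consisting of the times $t,\ldots,t+h_j-1$.
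2. Let $I_t$ be the index selected by $|\cdot|_{x_t}$, and put $\hat v_t:=q_{I_t}(x_t,f_{I_t}(x_t))$.
3. Suppose $J_t=j=(m,i,k)$ has a window containing $t$. Take $a_t=\kappa_j(x_t)$ if $t$ is the first time of that window, and $a_t=f_i(x_t)$ otherwise. If $J_t$ has no window containing $t$, take $a_t=f_{I_t}(x_t)$.

A window of $j$ is *complete* if $J_s=j$ at all its times $s$. A complete window is a trial, and its score is recorded when it ends. Other windows run their full length and record nothing.

*b) The deterministic policy $\bar\pi$, for observed disturbances and known $F$ and $c$.* For each duel with $\Gamma_j\neq\emptyset$, fix a point of $\Gamma_j$. At time $N_jh_j$, split $\xi_0,\ldots,\xi_{N_jh_j-1}$ into $N_j$ consecutive blocks. Use these to simulate $N_j$ trials from that point, and decide the duel. Duels with $\Gamma_j=\emptyset$ are never decided. Let $\bar I_t$ be the index selected by $\|\cdot\|_W$, and put

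$$a_t:=f_{\bar I_t}(x_t),\qquad \bar V_t(x):=\inf_{a\in A(x)}q_{\bar I_t}(x,a).$$

Each action is determined by countably many measurable comparisons, so both policies are measurable. The policy $\hat\pi$ depends only on $\alpha$, $\mathbb K$, $W$ and the dictionary.

**Theorem 3.7** *Under Assumptions 3.1 and 3.4 the following hold.*

*a) Under $\hat\pi$, for every initial state, $|\hat v_t-V^*(x_t)|/W(x_t)\to0$ a.s.*

*b) The state-based policy $\hat\pi$ is asymptotically discount optimal, and strongly so relative to $W$.*

*c) If the disturbances are observed and $F$ and $c$ are known, then $\bar\pi$ is optimal in the same two senses, and almost surely*

$$\|q_{\bar I_t}-Q^*\|_W\to0,\qquad\|\bar V_t-V^*\|_W\to0,\qquad\|V(f_{\bar I_t},\cdot)-V^*\|_W\to0 .$$

*Suppose in addition that each $Q^*(x,\cdot)$ is lower semicontinuous. Then, almost surely, every stationary policy $f_\infty$ such that $f_\infty(x)$ is an accumulation point of $\{f_{\bar I_t}(x)\}$ for all $x$ satisfies $V(f_\infty,\cdot)=V^*$.*

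Part (a) cannot be made uniform in the state. For example, if the initial state is absorbing, a state-based policy learns nothing about the other states.

To see that Assumption 3.4 cannot be weakened in general, consider the system with $X=\mathbb N\times\{0,1\}$, $A(x)=[0,1]$, $S=\mathbb N^{\mathbb N}\times[0,1]^{\mathbb N}\times[0,1]$, and

$$c((z,y),a)=y,\qquad F\big((z,y),a,(\sigma,g,s)\big)=\big(\sigma(z),\,1_{\{s<|a-g(z)|\}}\big). \tag{7}$$

Let $\theta_{\sigma,g}$ be the law under which the first two coordinates equal $\sigma$ and $g$ and the third is uniform. Assumption 3.1 holds with $W\equiv1$. Under $\theta_{\sigma,g}$ we have $V^*(z,y)=y$ and

$$Q^*((z,y),a)=y+\alpha|a-g(z)|.$$

The distance between two such functions is $\alpha\|g-g'\|_\infty$. Hence every subset of $[0,1]^{\mathbb N}$ is, up to scale, isometric to a set of functions $Q^*$.

**Theorem 3.8** *Let $\mathcal G\subset[0,1]^{\mathbb N}$ be nonempty and analytic (for instance, Borel) in the product topology. System (7) has a state-based policy that is asymptotically discount optimal for all $\theta_{\sigma,g}$, with $\sigma\in\mathbb N^{\mathbb N}$ and $g\in\mathcal G$, if and only if $\mathcal G$ is separable in the supremum norm.*

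We do not claim that separability is necessary in every individual system.

## 4 Proofs

### 4.1 Preliminary lemmas

Assumptions 3.1 and 3.4 are in force in §§4.1–4.2. Put $\eta_i:=\|q_i-Q^*\|_W$. The choice of $f_i$ gives

$$\Phi(x,f_i(x))\le(2\eta_i+1/i)\,W(x). \tag{8}$$

In particular,

$$\inf_l Q^*(x,f_l(x))=V^*(x). \tag{9}$$

Let $z_j(x,a)$ be the expected score of a trial of $j$ from $(x,a)$. Call an index $g\ge m$ *$m$-good* if $\eta_g\le\varepsilon_m$ and, for every duel $j=(m,i,k)$ and every $(x,a)\in\Gamma_j$,

$$z_j(x,a)\le\varepsilon_m/4\ \text{ if } i=g,\qquad z_j(x,a)\ge3\varepsilon_m/4\ \text{ if }k=g. \tag{10}$$

This property is not random.

**Lemma 4.1** *For every $m$ there are infinitely many $m$-good indices.*

**Proof:** Fix $j=(m,i,k)$ and $(x,a)\in\Gamma_j$, and write $h=h_j$. By (4) and (8), the infinite-horizon cost of applying $a$ and then following $f_i$ lies between $Q^*(x,a)$ and $Q^*(x,a)+B(2\eta_i+1/i)W(x)$. Since $c\ge0$,

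$$z_j(x,a)\le\eta_i+B(2\eta_i+1/i). \tag{11}$$

The expected cost from step $h$ onward, discounted to step $0$, is at most $\alpha^hBW(x)$. Thus $EG\ge Q^*(x,a)-\alpha^hBW(x)$. Minkowski's inequality and (2) give $E(G/W(x))^p\le B^p$, so

$$E\big(G/W(x)-h\big)^+\le B^ph^{1-p}.$$

On $\Gamma_j$ we have $Q^*-q_i\ge(\varepsilon_m-\eta_k)W$. As $h\ge k$, it follows that

$$z_j(x,a)\ge\varepsilon_m-\eta_k-B\alpha^k-B^pk^{1-p}. \tag{12}$$

The bound (11) does not involve $k$, and (12) does not involve $i$. Along a sequence $g\to\infty$ with $\eta_g\to0$, all sufficiently large $g$ are therefore $m$-good. $\diamond$

**Lemma 4.2** *a) Under $\hat\pi$, almost surely every duel opens only finitely many windows.*

*b) Under either construction, almost surely there is, for every $m$, an $m$-good index that is never eliminated at level $m$.*

**Proof:** Consider $\hat\pi$. Fix a duel $j$ of level $m$, and write $h=h_j$, $N=N_j$. Let $\tau_n$ be the time at which its $n$th window opens, with $\tau_n=\infty$ if there is none. These are stopping times for $\{\mathcal F_t\}$, and $\tau_{n+1}\ge\tau_n+h$. On $\{\tau_n<\infty\}$, the sequences $(J_{\tau_n+l})_{l\ge0}$ and $(\xi_{\tau_n+l})_{l\ge0}$ have their original laws and are independent of each other and of $\mathcal F_{\tau_n}$.

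a) Let $\chi_n$ indicate that the $n$th window exists and is complete. Then $E\chi_n=w_j^hP(\tau_n<\infty)$ and $\sum_n\chi_n\le N$. Hence the expected number of windows is at most $Nw_j^{-h}$.

b) On $\{\tau_n<\infty\}$, let $Z_n$ be the score of the trial from $(x_{\tau_n},\kappa_j(x_{\tau_n}))$ driven by $\xi_{\tau_n},\xi_{\tau_n+1},\ldots$. If $\chi_n=1$, this is the recorded score. Put

$$Y_n:=\chi_n\big[Z_n-z_j(x_{\tau_n},\kappa_j(x_{\tau_n}))\big],$$

with $Y_n=0$ if $\tau_n=\infty$. Given $\mathcal F_{\tau_n}$, the variable $\chi_n$ depends only on the $J$'s and $Z_n$ only on the $\xi$'s. So $E[Y_n\mid\mathcal F_{\tau_n}]=0$. Moreover, $Y_n$ is $\mathcal F_{\tau_{n+1}}$-measurable and $|Y_n|\le h\chi_n$. Orthogonality and Fatou's lemma give

$$E\Big(\sum_nY_n\Big)^2\le h^2N.$$

The same bound holds in the construction of $\bar\pi$, where the $Y_n$ are the $N$ independent centered scores.

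Call $j$ *misleading* if $|\sum_nY_n|\ge N\varepsilon_m/4$. By Chebyshev's inequality this has probability at most $16\varepsilon_m^{-2}(i+k)^{-3}$, which is summable over $(i,k)$. Almost surely, then, each level has only finitely many misleading duels. By Lemma 4.1, some $m$-good index $g$ takes part in none of the misleading duels of level $m$.

Consider a decided duel of level $m$ involving $g$. By (10), its average score is less than $\varepsilon_m/2$ if $i=g$, and greater than $\varepsilon_m/2$ if $k=g$. In both cases the other index is eliminated. $\diamond$

**Lemma 4.3** *Let $|\cdot|_t$ be seminorms, and let $I_t$ be the index selected by $|\cdot|_t$ at time $t$. Suppose that for every $m$,*

$$|q_{i_m(t)}-Q^*|_t\le2\varepsilon_m\qquad\text{for all sufficiently large }t. \tag{13}$$

*Then $I_t\to\infty$ and $|q_{I_t}-Q^*|_t\to0$.*

**Proof:** Fix $m$. For large $t$, (13) holds at all levels $l\le m$. Then $m$ satisfies (6), because $2\varepsilon_m+2\varepsilon_l\le4\varepsilon_l$. Thus $I_t\ge m_t\ge m$. Applying (6) to $m_t$ with $l=m$ gives $|q_{I_t}-Q^*|_t\le6\varepsilon_m$. $\diamond$

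**Lemma 4.4** *Suppose that under some policy, for every initial state,*

$$y_t:=E[\Phi(x_t,a_t)\mid\mathcal F_t]/W(x_t)\to0\quad a.s.$$

*Then the policy is optimal in both senses of Definition 2.1.*

**Proof:** Let $r=p/(p-1)$ and $y_n^*:=\sup_{s\ge n}y_s\le B$. For $t\ge n$, Proposition 3.3 and the conditional Hölder inequality give

$$\Delta_t=\sum_{l\ge0}\alpha^lE[y_{t+l}W(x_{t+l})\mid\mathcal F_t]\le BW(x_t)\,E[(y_n^*)^r\mid\mathcal F_t]^{1/r}.$$

By martingale convergence (the argument of [4]), $\limsup_t\Delta_t/W(x_t)\le By_n^*$ a.s. Letting $n\to\infty$ proves strong optimality. Since $\Delta_t/W(x_t)\le B$, Hölder's inequality and bounded convergence yield

$$E\Delta_t\le MW(x_0)\,\big[E(\Delta_t/W(x_t))^r\big]^{1/r}\to0.\qquad\diamond$$

### 4.2 Proof of Theorem 3.7

**a)** Work on the event of probability one given by Lemma 4.2. Fix $m$, and let $g$ be an $m$-good index that is never eliminated at level $m$. The sequence $i_m(t)$ is nondecreasing and bounded by $g$. It is therefore eventually equal to an index $i$ that is never eliminated at level $m$.

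If $i\ne g$, neither $(m,i,g)$ nor $(m,g,i)$ is ever decided, since a decision would eliminate one of the two indices. Each of these duels $j$ opens finitely many windows. After its last window, $x_t\notin D_j$, for otherwise another would open. Hence

$$|q_i-q_g|_{x_t}\le\varepsilon_m\qquad\text{for all large }t.$$

This is trivially true if $i=g$. Since $\eta_g\le\varepsilon_m$, we obtain (13) for the seminorms $|\cdot|_{x_t}$. By Lemma 4.3,

$$I_t\to\infty,\qquad e_t:=|q_{I_t}-Q^*|_{x_t}\to0 .$$

Write $x=x_t$ and $I=I_t$. For every $l$,

$$Q^*(x,f_I(x))-e_tW(x)\le\hat v_t\le q_I(x,f_l(x))+1/I\le Q^*(x,f_l(x))+e_tW(x)+1/I.$$

Taking the infimum over $l$ and using (9), we get

$$\frac{|\hat v_t-V^*(x_t)|}{W(x_t)}\le e_t+\frac1{I_t},\qquad\frac{\Phi(x_t,f_{I_t}(x_t))}{W(x_t)}\le2e_t+\frac1{I_t}. \tag{14}$$

The first inequality proves (a).

**b)** Let $\rho_t$ be the sum of $w_j$ over the duels that have a window containing $t$. Both $\rho_t$ and $I_t$ are $\mathcal F_t$-measurable, whereas $J_t$ is independent of $\mathcal F_t$. Therefore

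$$P(a_t\ne f_{I_t}(x_t)\mid\mathcal F_t)\le\rho_t.$$

By Lemma 4.2(a), each $w_j$ appears in $\rho_t$ for only finitely many $t$. As $\sum_jw_j=1$, dominated convergence gives $\rho_t\to0$ a.s. From (14) and $\Phi\le BW$,

$$y_t\le2e_t+1/I_t+B\rho_t\to0\quad\text{a.s.}$$

Lemma 4.4 now proves (b).

**c)** Define $g$ and $i$ as in (a), using the simulated duels. If $i\ne g$, the duels $(m,i,g)$ and $(m,g,i)$ are never decided, so their disagreement sets are empty. Thus $\|q_i-q_g\|_W\le\varepsilon_m$, and (13) holds for $\|\cdot\|_W$. Lemma 4.3 gives $\bar I_t\to\infty$ and $\eta_{\bar I_t}\to0$ a.s. Taking infima over actions, $\|\bar V_t-V^*\|_W\le\eta_{\bar I_t}$.

By (4) and (8),

$$\|V(f_{\bar I_t},\cdot)-V^*\|_W\le B(2\eta_{\bar I_t}+1/\bar I_t)\to0.$$

Inequality (8) also gives $y_t\to0$ under $\bar\pi$, so Lemma 4.4 applies.

On the same event, (8) shows that $Q^*(x,f_{\bar I_t}(x))\to V^*(x)$ for every $x$. Lower semicontinuity then implies $\Phi(x,f_\infty(x))=0$ for every $x$, and (4) gives $V(f_\infty,\cdot)=V^*$. $\diamond$

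### 4.3 Proof of Theorem 3.8

Sufficiency follows from Remark 3.5 and Theorem 3.7(b).

Suppose that $\mathcal G$ is not separable. Then, for some $\varepsilon>0$, it cannot be covered by countably many sets of diameter at most $4\varepsilon$ in the supremum norm. Let $\varphi$ map $\mathbb N^{\mathbb N}$ onto $\mathcal G$, continuously for the product topologies. Call a subset of $\mathbb N^{\mathbb N}$ *small* if its image has such a cover.

The union of all small cylinders is small, so its complement $C$ is closed and nonempty. If a cylinder $U$ meets $C$, then $U\cap C$ is not small, since otherwise $U$ would be small. In particular, $\varphi(U\cap C)$ has diameter greater than $4\varepsilon$.

**A tree.** Put $\delta_n:=\varepsilon2^{-n-1}$. For each finite binary word $v$ we construct a nonempty set $U_v$, which is the intersection of $C$ with a cylinder of length at least $|v|$. Start with $U_\emptyset=C$.

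Given $U_v$, choose two of its points whose images differ by more than $4\varepsilon$ at some coordinate $z_v$. Let $r_{v0}$ and $r_{v1}$ be the two values at that coordinate. By continuity we can choose $U_{v0},U_{v1}\subset U_v$, containing these respective points, such that

$$|r_{v0}-r_{v1}|>4\varepsilon,\qquad|\varphi(\omega)(z_v)-r_{ve}|\le\delta_{|v|}\quad(\omega\in U_{ve},\ e=0,1). \tag{15}$$

If $v'$ is a proper prefix of $v$, the coordinate $z_{v'}$ varies by at most $\varepsilon$ on $\varphi(U_v)$. Hence $z_{v'}\ne z_v$.

For a binary sequence $b=(b_0,b_1,\ldots)$, write $b|n=(b_0,\ldots,b_{n-1})$. The sets $U_{b|n}$ have exactly one common point. Let $g_b\in\mathcal G$ be its image. Define $\sigma_b(z_{b|n}):=z_{b|(n+1)}$ for all $n$, and $\sigma_b(z):=z$ elsewhere. Both $g_b$ and $\sigma_b$ are Borel functions of $b$.

**The lower bound.** Fix a state-based policy. Draw $b$ by fair coin tosses, and run (7) from $(z_\emptyset,0)$ under $\theta_{\sigma_b,g_b}$. The first coordinate of $x_t$ is $z_{b|t}$.

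Build a second process with the same policy and the same uniform variables, replacing $g_b(z_{b|n})$ by $r_{b|(n+1)}$ in the transition at each time $n$. By (15), the two processes ever differ with probability at most $\sum_n\delta_n=\varepsilon$. In the second process the action $a'_t$ depends only on $b|t$ and the uniform variables, so it is independent of $b_t$. Consequently $E|a'_t-r_{b|(t+1)}|\ge2\varepsilon$, and

$$E\Phi(x_t,a_t)=\alpha E|a_t-g_b(z_{b|t})|\ge\alpha(2\varepsilon-\varepsilon-\delta_t)\ge\alpha\varepsilon/2$$

for every $t$. These expectations include the average over $b$. By bounded convergence, there is a fixed $b$ for which $E\Phi(x_t,a_t)$ does not tend to zero. By (4), the policy is not asymptotically discount optimal under $\theta_{\sigma_b,g_b}$. $\diamond$

## 5 Examples

### 5.1 Sufficient conditions for Assumption 3.4

For local conditions we use the slightly larger weight $\bar W:=W(1+\log W)$, which has two properties.

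First, if Assumption 3.1 holds for $W$, it holds for $\bar W$ with exponent $(1+p)/2$ and a constant depending only on $p$ and $M$. Indeed, with $\varrho=W(x')/W(x)$, we have $\bar W(x')/\bar W(x)\le\varrho(1+\log^+\varrho)$. The $(1+p)/2$ power of this bound is at most a constant times $1+\varrho^p$.

Second, a sequence that is bounded in $\|\cdot\|_W$ and tends to zero uniformly on each set $\{W\le R\}$ tends to zero in $\|\cdot\|_{\bar W}$.

We write $V_\mu$, $Q_\mu$, $\Phi_\mu$ for $V^*$, $Q^*$, $\Phi$ under the disturbance law $\mu$.

**Proposition 5.1** *Fix $F$, $c$, $\alpha$, $W$ and a $\sigma$-finite Borel measure $\lambda$ on $S$. There is one dictionary for which Assumption 3.4 holds for every $\theta$ that satisfies Assumption 3.1 and either of the following conditions:*

*(i) the family $\{V_\theta(F(x,a,\cdot))/W(x):(x,a)\in\mathbb K\}$ is equicontinuous at $\theta$-almost every point;*

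*(ii) $\theta$ is absolutely continuous with respect to $\lambda$.*

*With $\bar W$ in place of $W$ in Assumption 3.4, it suffices that (i) hold for each subfamily defined by $W(x)\le R$.*

**Proof:** Let $\Theta_n$ be the set of laws satisfying Assumption 3.1 with $p=1+1/n$ and $M=n$. By Jensen's inequality, every law satisfying that assumption lies in some $\Theta_n$. The space of laws is separable and metrizable in the weak topology, and $L^1(\lambda)$ is separable. So we can choose a countable set $\Lambda_n\subset\Theta_n$ that is weakly dense in $\Theta_n$ and contains a total-variation dense subset of $\{\mu\in\Theta_n:\mu\ll\lambda\}$. List every $Q_\mu$, $\mu\in\bigcup_n\Lambda_n$, infinitely often.

For $\mu,\theta\in\Theta_n$ put

$$d_\mu(x,a):=\int_SV_\theta(F(x,a,s))\,(\mu-\theta)(ds).$$

Telescoping as in (4), with the process driven by $\mu$, shows that the cost of any policy $\pi$ under $\mu$ equals

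$$V_\theta(x)+E_x^\pi\sum_{t\ge0}\alpha^t(\Phi_\theta+\alpha d_\mu)(x_t,a_t).$$

The function $\Phi_\theta$ is nonnegative, and a stationary policy can make it uniformly as small as we wish. Hence $\|V_\mu-V_\theta\|_W\le B\|d_\mu\|_W$. Since $Q_\mu-Q_\theta=\alpha\int(V_\mu-V_\theta)\circ F\,d\mu+\alpha d_\mu$, we obtain

$$\|Q_\mu-Q_\theta\|_W\le(BM+1)\|d_\mu\|_W. \tag{16}$$

Choose $\mu_k\in\Lambda_n$ converging to $\theta$, weakly in case (i) and in total variation in case (ii). There are random elements $\zeta_k$ and $\zeta$, with laws $\mu_k$ and $\theta$, such that $\zeta_k\to\zeta$ a.s. in case (i) (Skorokhod representation) and $P(\zeta_k\ne\zeta)\to0$ in case (ii) (maximal coupling).

Take any points $(x^k,a^k)\in\mathbb K$, and set $\psi_k:=V_\theta(F(x^k,a^k,\cdot))/W(x^k)$. In both cases $\psi_k(\zeta_k)-\psi_k(\zeta)\to0$ in probability. By (2), each of the two terms has $L^p$ norm at most $BM$. The difference therefore tends to zero in $L^1$. As the points were arbitrary, $\|d_{\mu_k}\|_W\to0$, and (16) gives Assumption 3.4.

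Under the local condition, the same argument gives $d_{\mu_k}\to0$ uniformly on each $\{W\le R\}$. Also $\|d_{\mu_k}\|_W\le2BM$, so $\|d_{\mu_k}\|_{\bar W}\to0$. Now apply (16) with the weight $\bar W$ and its constants. $\diamond$

**Proposition 5.2** *Suppose that each set $\{(x,a)\in\mathbb K:W(x)\le R\}$ has compact closure in $\mathbb K$. There is a dictionary, depending only on $\mathbb K$ and $W$, such that Assumptions 3.1 and 3.4 hold with the weight $\bar W$ for every $(F,c,\theta)$ that satisfies Assumption 3.1 and has a continuous $Q^*$.*

*Under Assumption 3.1, $Q^*$ is continuous if $W$ and $c$ are continuous, $A(\cdot)$ is continuous and compact-valued, and the law of $F(x,a,\xi_0)$ is weakly continuous in $(x,a)$.*

**Proof:** Let $K_R$ be the compact closure in the statement. For $R,n\in\mathbb N$ and $\psi$ in a countable dense subset of $C(K_R)$, list infinitely often the function equal to $\min\{\psi^+,nW\}$ on $K_R$ and to zero elsewhere. For fixed $n\ge B$, some sequence of these functions converges to $Q^*$ uniformly on every $K_R$ and is bounded in $\|\cdot\|_W$. It therefore converges in $\|\cdot\|_{\bar W}$.

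For the second assertion, let $v$ be continuous with $0\le v\le BW$. Weak continuity and the uniform integrability supplied by (2) make $\int v(F(x,a,s))\theta(ds)$ continuous. By Berge's maximum theorem and induction, the optimal $n$-stage costs $v_n$ are continuous. Since $0\le V^*-v_n\le\alpha^nBW$, the function $V^*$ is continuous, and hence so is $Q^*$. $\diamond$

In particular, if $X$ and $A$ are compact and $A(x)\equiv A$, one state-based policy is strongly asymptotically discount optimal, with $W\equiv1$, for all weakly continuous models with continuous costs.

**Remark 5.3** *Assumption 3.7 of [9] asks that the functions $(V^*/W)(F(x,a,\cdot))$ be equicontinuous. Under Assumption 3.1, this implies (i) of Proposition 5.1 whenever the functions $W(F(x,a,\cdot))/W(x)$ are also equicontinuous. The latter have $\theta$-integrals at most $M$, so equicontinuity bounds them uniformly at each point of the support of $\theta$. At such a point, the products of the two families are equicontinuous. This covers countable discrete $S$, and also Assumption 5.3 of [9], where $F$ is equicontinuous in the disturbance and $W$ is Lipschitz. Example 5.4 shows that some additional condition is needed.*

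### 5.2 An inventory-production system

Let $x_{t+1}=(x_t+a_t-\xi_t)^+$, with $X=[0,\infty)$, $A(x)=[0,a^*]$ and demands $\xi_t\ge0$. The example in [9] assumes observed integer demands with $P(\xi_0>a^*)=1$. We observe only stock levels and incurred costs $c(x_t,a_t)$, and consider two growth conditions.

*Exponential costs.* Suppose that $c\le Me^{\gamma x}$ for a known $\gamma>0$, and that $Ee^{\gamma(a^*-\xi_0)}<1$. This includes the case in [9]. By continuity, $\beta_0:=Ee^{p\gamma(a^*-\xi_0)}<1$ for some $p>1$. Thus (3) holds with $W(x)=e^{\gamma x}$ and $b_0=1$.

*Polynomial costs.* Suppose that $c\le M(1+x)^d$ for a known $d\ge1$, and only that $E\xi_0>a^*$. Define $L_0=0$ and $L_{t+1}=(L_t+a^*-\xi_t)^+$. By induction, $x_t\le x_0+L_t$ under every policy. For small $\gamma>0$ we have $\beta:=Ee^{\gamma(a^*-\xi_0)}<1$, and

$$Ee^{\gamma L_{t+1}}\le1+\beta Ee^{\gamma L_t}.$$

All moments of $L_t$ are therefore bounded in $t$. Since $1+x_t\le(1+x_0)(1+L_t)$, Assumption 3.1 holds with $W(x)=(1+x)^d$.

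In either case, if $c$ is continuous, Proposition 5.2 applies with no further restriction on the demand law. If $c$ is known and merely Borel, for instance because of fixed ordering costs, Proposition 5.1(ii) applies to every mixture of an integer-valued law and a law with a density that satisfies the relevant condition above. Theorem 3.7(b) then gives an asymptotically discount optimal policy, although the demand is hidden at every stock-out.

### 5.3 Counterexamples

**Example 5.4** *(The empirical policy can fail under our assumptions.)* A state is a pair $(\mathbf s,y)$, where $\mathbf s$ is a finite sequence in $[0,1]$ and $y\in\{0,\frac12,1\}$ is the current cost. Let $A=\{0,1\}$, and let $\theta$ be uniform on $[0,1]$. Each transition appends the disturbance to $\mathbf s$. Action $0$ makes the next cost $\frac12$. Action $1$ makes it $0$ if the disturbance already occurs in $\mathbf s$, and $1$ otherwise. Then

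$$V^*(\mathbf s,y)=y+\frac{\alpha}{2(1-\alpha)},\qquad\Phi(x,1)=\frac\alpha2 .$$

With the bounded continuous weight $V^*$, Assumption 3.2 of [9] holds. So does Assumption 3.7 of [9], because the ratio appearing there is identically $1$.

Start from the empty sequence. At every time $t\ge1$, the empirical model predicts zero future cost under action $1$, and prefers that action by the margin $\alpha/2$. The empirical value at $x_t$ thus stays a fixed distance from $V^*(x_t)$. Once its tolerance is below $\alpha/2$, the certainty equivalence policy always takes the wrong action. Parts (a) and (b) of [9, Theorem 3.8] therefore fail as printed. Our Theorem 3.7 applies with $W\equiv1$, by Proposition 5.1(ii).

**Example 5.5** *(Theorem 3.7(b) fails for $p=1$.)* The states are $\partial$ and the pairs $(t,y)$, where $t\ge0$ is an integer and $y\in\{0,1,2\}$. Let $A=\{0,1\}$. The disturbance is $(n,e)$, where $n$ is a nonnegative integer with $P(n>t)=2^{-t-1}$, and $e\in\{0,1\}$ is an unknown constant. The transitions are:

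- from $(t,0)$ to $(t+1,1)$ if $n>t$, and to $(t+1,0)$ otherwise;
- from $(t,1)$ to $(t+1,2)$ if $a\ne e$, and to $\partial$ otherwise;
- from $(t,2)$ and from $\partial$ to $\partial$.

The cost is $2^t$ at $(t,2)$ and zero elsewhere. Put $W(t,1)=2^{t+2}$, $W(t,2)=2^t$, and $W=1$ elsewhere. Then (3) holds with $p=1$, $\beta_0=\frac12$ and $b_0=5$. There are only two laws, so Assumption 3.4 holds.

From $(0,0)$, the process is at $(t,1)$ at time $t\ge1$ with probability at least $2^{-t}\prod_{k\ge1}(1-2^{-k})\ge2^{-t}/4$. On that event the states and costs have revealed nothing about $e$, and the wrong action has $\Phi=\alpha2^{t+1}$. For any state-based policy, the sum of $E\Phi(x_t,a_t)$ over the two laws is therefore at least $\alpha/2$ for all $t\ge1$. No such policy is asymptotically discount optimal for both laws.

**Example 5.6** *(Randomization is necessary; the argument is that of Lattimore and Hutter [13].)* The states are pairs $(t,y)$, where $t\ge0$ is an integer and $y\in\{0,\frac12,1\}$ is the cost. Let $A=\{0,1\}$ and $S=\mathbb N\cup\{\infty\}$. Action $0$ leads to $(t+1,\frac12)$, and action $1$ leads to $(t+1,1_{\{t<\xi\}})$. Since $S$ is countable, Proposition 5.1(ii) applies to every law, with $W\equiv1$.

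Suppose that a deterministic state-based policy is asymptotically discount optimal when $\xi\equiv\infty$. Started at $(0,0)$, it must use action $0$ from some time $T\ge1$ on. When $\xi\equiv T$ it produces exactly the same trajectory, and then $\Phi(x_t,a_t)=\alpha/2$ for all $t\ge T$. Thus no deterministic state-based policy can replace $\hat\pi$ in Theorem 3.7(b).
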